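# A SHORT PROOF OF THE CONDITION NUMBER THEOREM IN LINEAR-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zolezzi's condition number theorem, and of its uniform versions, for convex quadratic minimization under linear equality constraints in real Banach spaces. For every well-conditioned problem, the distance to ill-conditioning is at least the reciprocal of the condition number. If the quadratic form lies between $\alpha\|x\|^2$ and $\omega\|x\|^2$ on the whole space, with $\alpha>0$, then the distance is at most $\omega/\alpha$ times that reciprocal. Neither constant depends on the constraint.

**Key words.** Condition number, distance to ill-conditioning, linear-quadratic optimization.

**AMS subject classifications.** 49K40, 90C31, 49N10.

## 1. Introduction

The condition number of a problem measures how strongly its solution reacts to small changes in the data. A condition number theorem compares the reciprocal of this number with the distance from the problem to the ill-conditioned ones. The model is the Eckart–Young formula, which places an invertible matrix $M$ at distance $1/\|M^{-1}\|$ from the singular matrices. Results of this kind are known in numerical analysis [3], in conic programming [8] and in variational analysis [4, 5].

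Zolezzi extended the formula to unconstrained quadratic optimization in [9]. In [10] he considered the problem $P=(A,S)$ of minimizing $\frac12\langle Ax,x\rangle$ subject to $Sx=0$, with both the objective and the constraint perturbed. His main result is the estimate

$$\frac{C_1}{\operatorname{cond}P}\le \operatorname{dist}(P,IC)\le\frac{C_2}{\operatorname{cond}P},\tag{1}$$

where $IC$ is the set of ill-conditioned problems. It is proved for each well-conditioned $P$ such that

$$\alpha\|x\|^2\le\langle Ax,x\rangle\le\omega\|x\|^2\quad\text{for all }x,\qquad 0<\alpha\le\omega,\tag{2}$$

see [10, corollary 9]. It is also proved uniformly over "admissible" classes [10, theorem 10], and uniformly over classes defined by (2) and two-sided bounds on $S$ [10, corollary 13].

That proof inverts the Schur complement $SA^{-1}S^*$, derives an explicit formula for the condition number, and estimates its terms by Fenchel conjugation. It also computes the distance to the nonsurjective operators from results of Gleason [6] and from Kato's reduced minimum modulus. The later papers [11, 12] treat mathematical programs with a different distance, based on Kojima functions. We know of no other proof of (1).

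Here we prove all three versions without these tools. Under (2), we obtain (1) with
$$C_1=1,\qquad C_2=\omega/\alpha$$
for every well-conditioned problem, so uniformity requires no further estimates. The lower bound holds even without (2). Its source is a simple observation: every point $x$ is the minimizer for the perturbation data $(Sx,Ax)$. The upper bound follows by changing $S$ by an operator of rank one, or by replacing $A$ with $0$.

Several ingredients are classical. Solving the optimality system on $\ker S$ is the usual approach to saddle point problems [2]. The rank-one perturbation is the standard one in theorems of Eckart–Young type [5], and the resulting upper bound in lemma 3 is equivalent, under (2), to [10, lemma 8]. Measuring singularity by the nearness of semidefinite coefficients to a common kernel is an idea used for matrix pencils in [7]. No result of these papers is used in the proofs.

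Section 2 fixes the notation, and section 3 characterizes well-conditioning. Section 4 proves the theorem and its uniform versions. Section 5, which the proof does not need, discusses matrices and corrects one assertion of [10] about Ritz approximations.

## 2. Notations and basic notions

Let $E,F$ be nonzero real Banach spaces. A *problem* is a pair $P=(A,S)$ of bounded linear operators $A:E\to E^*$ and $S:E\to F$, with $A$ symmetric and nonnegative. For data $(b,p)\in F\times E^*$, normed by $\|b\|+\|p\|$, the perturbed problem is to

$$\text{minimize } f(x)=\tfrac12\langle Ax,x\rangle-\langle p,x\rangle\quad\text{subject to } Sx=b.\tag{3}$$

As in [10], $P$ is *well-conditioned* if (3) has a unique solution $m(b,p)$ for all sufficiently small data and

$$\operatorname{cond}P=\limsup_{(b,p)\to(0,0)}\frac{\|m(b,p)\|}{\|b\|+\|p\|}<+\infty .$$

All other problems form the set $IC$. The distance between $(A,S)$ and $(B,T)$ is $\|A-B\|+\|S-T\|$.

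The Cauchy–Schwarz inequality $\langle Ax,y\rangle^2\le\langle Ax,x\rangle\langle Ay,y\rangle$ gives

$$\|Ax\|^2\le\|A\|\,\langle Ax,x\rangle,\qquad x\in E.\tag{4}$$

It also shows that (2) implies $\|A\|\le\omega$.

We attach to $P$ the numbers

$$\sigma(S)=\inf_{u\in F^*,\ \|u\|=1}\|S^*u\|,\qquad \rho(P)=\inf_{x\in E,\ \|x\|=1}\big(\|Ax\|+\|Sx\|\big),$$

and we put $\nu(P)=\min\{\sigma(S),\rho(P)\}$.

We use three textbook facts: the Riesz representation theorem, the closed graph theorem, and Banach's criterion that $S$ is onto if and only if $\sigma(S)>0$ [1, theorems 5.5, 2.9 and 2.20].

## 3. Characterization of well-conditioned problems

LEMMA 1. *A point $x$ solves (3) if and only if*

$$Sx=b,\qquad\langle Ax-p,z\rangle=0\quad\text{for all }z\in\ker S.\tag{5}$$

*The problem $P$ is well-conditioned if and only if (5) has a unique solution $m(b,p)$ for all data and the linear map $m:F\times E^*\to E$ is bounded. In that case $\operatorname{cond}P=\|m\|$.*

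*Proof.* For $z\in\ker S$ and real $t$,
$$f(x+tz)-f(x)=t\langle Ax-p,z\rangle+\tfrac12t^2\langle Az,z\rangle .$$
This is nonnegative for all $t$ exactly when $\langle Ax-p,z\rangle=0$, which proves the first claim.

System (5) is linear in $(x,b,p)$. Hence unique solvability for small data is the same as unique solvability for all data, and $m$ is then linear. By homogeneity, the upper limit defining $\operatorname{cond}P$ equals $\|m\|$. ∎

For well-conditioned $P$ we write $Rb=m(b,0)$, so that $\|R\|\le\operatorname{cond}P$. From (5) we read off the two identities on which the proof rests:

$$SRb=b\quad(b\in F),\qquad m(Sx,Ax)=x\quad(x\in E).\tag{6}$$

In particular $\operatorname{cond}P>0$.

THEOREM 2. *A problem $P$ is well-conditioned if and only if $\nu(P)>0$. In that case $\nu(P)\ge 1/\operatorname{cond}P$.*

*Proof.* Let $P$ be well-conditioned and put $L=\operatorname{cond}P$. By (6), for all $u\in F^*$ and $x\in E$,
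$$\|u\|=\|R^*S^*u\|\le L\|S^*u\|,\qquad \|x\|\le L\big(\|Sx\|+\|Ax\|\big).$$
Thus $\nu(P)\ge1/L$.

Conversely, let $\nu(P)>0$. For $z\in\ker S$, inequality (4) gives
$$\rho(P)^2\|z\|^2\le\|Az\|^2\le\|A\|\langle Az,z\rangle .$$
So $\ker S$, with the inner product $\langle Aw,z\rangle$, is a Hilbert space whose norm is equivalent to the original one.

Since $\sigma(S)>0$, for any data $(b,p)$ we can pick $x_0$ with $Sx_0=b$. Then $x_0+w$ solves (5) exactly when $w\in\ker S$ and
$$\langle Aw,z\rangle=\langle p-Ax_0,z\rangle\quad\text{for all }z\in\ker S .$$
The Riesz theorem provides exactly one such $w$. The graph of the resulting linear map $m$ is defined by (5), so it is closed and $m$ is bounded. Lemma 1 applies. ∎

## 4. Condition number theorems

LEMMA 3. *Every problem $P=(A,S)$ satisfies*
$$\nu(P)\le\operatorname{dist}(P,IC)\le\sigma(S).$$

*Proof.* By the triangle inequality, $\sigma$ and $\rho$ are 1-Lipschitz functions of the problem, and hence so is $\nu$. By theorem 2, $\nu$ vanishes on $IC$. This gives the first inequality.

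For the second, take unit vectors $u\in F^*$ and $y\in F$ with $\langle u,y\rangle>0$, and set
$$Tx=Sx-\frac{\langle S^*u,x\rangle}{\langle u,y\rangle}\,y .$$
Then $T^*u=0$, so $(A,T)\in IC$ by theorem 2. Moreover $\|S-T\|=\|S^*u\|/\langle u,y\rangle$. Let $\langle u,y\rangle\to1$, and then take the infimum over $u$. ∎

THEOREM 4. *Let $P=(A,S)$ be well-conditioned. Then*
$$\operatorname{dist}(P,IC)\ge\frac1{\operatorname{cond}P}.$$
*If in addition $A$ satisfies (2), then*
$$\operatorname{dist}(P,IC)\le\frac{\omega/\alpha}{\operatorname{cond}P}.$$

*Proof.* The lower bound follows from theorem 2 and lemma 3. For the upper bound, assume (2) and put $d=\operatorname{dist}(P,IC)$. Since $m$ is linear and $\operatorname{cond}P=\|m\|$, it is enough to prove

$$d\,\|m(b,0)\|\le\frac\omega\alpha\|b\|,\qquad d\,\|m(0,p)\|\le\frac\omega\alpha\|p\|.\tag{7}$$

First let $x=m(b,0)$ and $u=R^*Ax$. For every $y\in E$ we have $y-RSy\in\ker S$, so (5) gives
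$$\langle Ax,y\rangle=\langle Ax,RSy\rangle=\langle u,Sy\rangle .$$
Thus $S^*u=Ax$, and lemma 3 yields $d\|u\|\le\|Ax\|\le\omega\|x\|$. Therefore
$$d\,\alpha\|x\|^2\le d\,\langle Ax,x\rangle=d\,\langle u,b\rangle\le\omega\|x\|\,\|b\| ,$$
which gives the first inequality of (7).

Now let $x=m(0,p)$; we may assume $x\ne0$. Taking $z=x$ in (5) gives $\alpha\|x\|^2\le\langle p,x\rangle$, so $\|x\|\le\|p\|/\alpha$. Since $\ker S\neq\{0\}$, the problem $(0,S)$ has $\rho=0$ and lies in $IC$. Hence $d\le\|A\|\le\omega$, and the second inequality of (7) follows. ∎

Theorem 4 contains [10, corollary 9]. We turn to the uniform versions. Following [10], a set $V$ of well-conditioned problems, each with $A$ an isomorphism, is *admissible* if there are positive constants $a_1,a_2,a_3$ such that

$$a_1\le\sigma(S)\operatorname{cond}P\le a_3,\qquad a_2\le\frac{\operatorname{cond}P}{\|A^{-1}\|}\qquad\text{for all }P\in V .$$

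(The number $c^*$ of [10] is $1/\sigma(S)$.)

COROLLARY 5.

(i) *On an admissible set, (1) holds with $C_1=\max\{1,\min\{a_1,a_2\}\}$ and $C_2=a_3$.*

(ii) *Every problem with $A$ satisfying (2) and $S$ onto is well-conditioned, and satisfies (1) with $C_1=1$ and $C_2=\omega/\alpha$. This applies in particular to the set $V$ of all problems satisfying (2), $\|S\|\le C$ and $\sigma(S)\ge k_0$, for given $C\ge k_0>0$.*

*Proof.* (i) We have $\rho(P)\ge1/\|A^{-1}\|$. Multiply the inequalities of lemma 3 by $\operatorname{cond}P$, and use the lower bound of theorem 4.

(ii) Here $\rho(P)\ge\alpha$ and $\sigma(S)>0$, so theorems 2 and 4 apply. ∎

Part (i) contains [10, theorem 10] and part (ii) contains [10, corollary 13]. No sharpness is lost: the constants in [10, (28)] satisfy
$$C_1<\frac{k_0^2\alpha}{C^2\omega}\le1,\qquad C_2>\frac{C^2\omega}{k_0^2\alpha}\ge\frac\omega\alpha .$$

*Remark.* The set $V$ in (ii) is admissible, as stated in [10, theorem 12]. Indeed, (2) and the Riesz theorem make $A$ an isomorphism with $\|A^{-1}\|\le1/\alpha$. By theorem 2, $\operatorname{cond}P\ge1/\sigma(S)\ge1/C$, so we can take $a_1=1$ and $a_2=\alpha/C$. By lemma 3, $\operatorname{dist}(P,IC)\ge\min\{\alpha,k_0\}$, so theorem 4 allows $a_3=C\omega/(\alpha\min\{\alpha,k_0\})$.

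## 5. The finite-dimensional setting

Take $E=\mathbb R^N$ and $F=\mathbb R^K$ with Euclidean norms, where $1\le K\le N$. Corollary 5(ii) gives the following extension of [10, corollary 14].

COROLLARY 6. *If the symmetric matrix $A$ has its eigenvalues in $[\alpha,\omega]$, with $\alpha>0$, and $S$ has rank $K$, then $P=(A,S)$ is well-conditioned and*
$$1\le\operatorname{dist}(P,IC)\cdot\operatorname{cond}P\le\omega/\alpha .$$

For $A=I$ the product equals 1, so the lower constant is optimal. We do not claim that $\omega/\alpha$ is optimal, but it cannot be replaced by an absolute constant. To see this, let $0<\varepsilon\le1$ and $t=\varepsilon^2/2$, and take
$$A=\operatorname{diag}(\varepsilon^2,1),\qquad Sx=t(\varepsilon x_1+x_2).$$
Then $t\le\sigma(S)\le\varepsilon^2\le\rho(P)$, so $\operatorname{dist}(P,IC)\ge t$ by lemma 3. By (5), $m(1,0)=\frac1{2t}(1/\varepsilon,1)$. The product is therefore at least $1/(2\varepsilon)=\frac12\sqrt{\omega/\alpha}$.

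Finally, let $E,F$ be Hilbert spaces, let $A$ satisfy (2), and let $E_N$ be the span of the first $N$ vectors of an orthonormal basis $(\varphi_i)$ of $E$. The Ritz problem $P_N$ consists of the quadratic form restricted to $E_N$ and the surjection $S_N:E_N\to S(E_N)$ induced by $S$. Whenever $S(E_N)\ne\{0\}$, corollary 6 gives (1) for $P_N$, with distance measured among problems of the same dimensions and with constants independent of $N$. This is the two-sided estimate in [10, theorem 15].

That theorem also asserts $\operatorname{cond}P_N\le\operatorname{cond}P$, which is false without a further hypothesis on the basis. Let $A=I$, let $(e_i)_{i\ge1}$ be an orthonormal basis of $F$, and define
$$S\varphi_{3j-2}=e_{2j-1},\qquad S\varphi_{3j-1}=e_{2j-1}+e_{2j}/j,\qquad S\varphi_{3j}=e_{2j}\qquad(j\ge1).$$
Then $S$ is bounded and onto, so $\operatorname{cond}P$ is finite. For $N=3j-1$, however, $e_{2j}\in S(E_N)$ and $\|S_N^*e_{2j}\|=1/j$. By theorem 2, $\operatorname{cond}P_N\ge j$.
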